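# Asymptotically exact inference on LATEs with small, randomly sampled covariate groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated instrumental variable estimation (SIVE) recovers a weighted average of local average treatment effects (LATEs) from covariate groups with only two individuals per instrument value. With many groups, the available standard errors generally need four to be consistent, and are otherwise conservative. This paper shows that two suffice when instruments and covariates are randomly sampled. The variance component that small groups cannot reveal is extrapolated from larger groups, without a model for how first stages or treatment effects vary across groups. Tests have asymptotically nominal size if $G_1=o(G_2\log G_2)$, where $G_k$ counts the groups with at least $k$ individuals per instrument value. This condition is automatic when $G_2$ is proportional to the sample size. A matching lower bound shows that the threshold $G_2\log G_2$ and the rate of the variance estimator are both sharp.

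## 1 Introduction

When an instrument is valid only conditional on discrete covariates, a saturated specification targets a positively weighted average of covariate-specific LATEs (Imbens and Angrist, 1994; Angrist and Imbens, 1995). Saturation splits the sample into cells, one for each covariate group and instrument value, and most cells may be small. Boot and Nibbering (2024), henceforth BN, estimate the weighted average with the jackknife estimator of Chao, Swanson, and Woutersen (2023), which they call SIVE. It needs two individuals per cell.

The main theorem of BN shows that their $t$-statistic is asymptotically normal with variance at most one. They obtain variance one if the first-stage signal dominates the number of groups, or if every cell has four individuals. With three per cell they bound the variance below by $1/4$, and with two they give no lower bound. Nominal size is therefore left open in the leading case for saturation, where the number of groups is proportional to the sample size and many cells have two or three members.

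This paper settles that case under random sampling. We keep the estimator and the estimand of BN, including the contribution of all small groups, and change only the standard error. Let $G_k$ be the number of groups in which both cells have at least $k$ members. Theorem 1 shows that the new Wald and score tests are asymptotically valid for every distribution of the instrument and the covariates, and have nominal size when $G_1=o(G_2\log G_2)$. Theorem 2 shows that, for any $\epsilon>0$, no variance estimator is consistent under the weaker restriction $G_1\le \epsilon G_2\log G_2$. Together the theorems identify $G_1/(G_2\log G_2)$ as the minimax relative error of variance estimation.

The obstacle is a term of degree four in the cell means, which three observations cannot estimate without bias. Under random sampling, however, a group that happens to be small could have been large, with the same first stage and the same LATE. We construct weights on the large groups whose expectation mimics the expected weight on the small groups, simultaneously over the unknown cell probabilities. Treatment effects may therefore depend on those probabilities in any way.

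The closest work after BN treats the design as fixed. Yap (2025) adapts the leave-three-out variance estimator of Anatolyev and Sølvsten (2023) to many weak instruments with heterogeneous effects. In a saturated design, leaving out three individuals again requires four per cell. Kolesár, Min, Wang, and Zhang (2026) extend this approach to clustered data. They add a leave-two-out estimator that is conservative in general, and exact when the number of regressors is not too large. Vestre (2026) and Ding and Yap (2026) study a fixed number of weak instruments, a case we do not cover. To our knowledge, no earlier procedure attains nominal size with proportionally many cells of size two or three, non-vanishing first stages, and heterogeneous effects.

Our tools come from the literature on unseen species. Extrapolation across Poisson counts is due to Good and Toulmin (1956). Efron and Thisted (1976) smoothed it, and Orlitsky, Suresh, and Wu (2016) established its logarithmic reach. Estimating a sum that involves both counts and unknown parameters by matching expectations goes back to Robbins; see Zhang (2005). Our lower bound adapts the Chebyshev moment-matching method of Wu and Yang (2019). Zeng, Balakrishnan, Han, and Kennedy (2024) use moment matching for average treatment effects with discrete covariates.

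Section 2 sets out the model and isolates the problem caused by small groups. Section 3 presents the variance estimator and the two theorems, and Section 4 concludes. The appendix contains all proofs.

## 2 LATEs with small covariate groups

For $i=1,\dots,n$ we observe an outcome $Y_i$, a binary treatment $T_i$, a binary instrument $Q_i$, and covariates $X_i\in\{x_1,\dots,x_G\}$. The distribution of the data, including $G$, may change with $n$. We call $(Q,X)=(Q_i,X_i)_{i\le n}$ the design. With potential treatments $T_i(q)$ and potential outcomes $Y_i(t)$, define
$$
\pi_g=\mathbb E[T_i(1)-T_i(0)\mid X_i=x_g],\qquad 
\tau_g=\mathbb E[Y_i(1)-Y_i(0)\mid T_i(1)\ne T_i(0),X_i=x_g],
$$
with $\tau_g=0$ if $\pi_g=0$. Throughout, $C_0\ge1$ is a fixed constant, and $C$ denotes positive constants that depend only on $C_0$.

**Assumption 1.** Given $X_i$, the instrument is independent of the potential outcomes and treatments, and affects the outcome only through the treatment. No group contains both compliers and defiers. Moreover, $\max_g|\tau_g|\le C_0$.

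As in BN, the conditional means do not depend on $i$. For an individual in group $g$, the usual LATE argument then gives
$$
T_i=\psi_g+\pi_gQ_i+u_i,\qquad Y_i=\psi_g'+\tau_g\pi_gQ_i+\varepsilon_i. \tag{1}
$$

**Assumption 2.** Given $(Q,X)$, the pairs $(u_i,\varepsilon_i)$ are independent across $i$ with mean zero. They satisfy $\mathbb E[u_i^4+\varepsilon_i^4\mid Q,X]\le C_0$, and their covariance matrices have eigenvalues at least $1/C_0$.

This is implied by Assumptions 4 and 5 of BN, who require eight moments. Error variances may differ across individuals in the same cell.

### 2.1 The saturated estimand and its estimator

Let $m_{q,g}$ be the number of individuals with $Q_i=q$ and $X_i=x_g$. Write $m_g=(m_{1,g},m_{0,g})$ and $G_k=\#\{g:\min(m_{1,g},m_{0,g})\ge k\}$. A group is *retained* if both of its cells have at least two members. A retained group is *large* if both cells have at least four, and *small* otherwise. The sets of large and small groups are $\mathcal L$ and $\mathcal S$.

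Put $c(j,k)=jk/(j+k)$ if $\min(j,k)\ge2$ and $c(j,k)=0$ otherwise, and let $c_g=c(m_g)$. The SIVE estimand is
$$
\beta^{\rm SIVE}=\frac{\sum_g c_g\pi_g^2\tau_g}{\mu},\qquad \mu=\sum_gc_g\pi_g^2,
$$
with $\beta^{\rm SIVE}=0$ if $\mu=0$. Groups that are not retained receive no weight, as in the applications of BN. In their notation, $\mu$ is $n\,\mathrm{FS}$ and $G_2$ is $G$. We set $r=G_2+\mu$.

For $d\le\min(m_{1,g},m_{0,g})$ and variables $y^1,\dots,y^d$, define the two-sample $U$-statistic
$$
\langle y^1,\dots,y^d\rangle_g=\sum_{i_1,\dots,i_d}\frac{(-1)^{d-j}}{(m_{1,g})_j\,(m_{0,g})_{d-j}}\;y^1_{i_1}\cdots y^d_{i_d},\qquad j=Q_{i_1}+\dots+Q_{i_d}. \tag{2}
$$
The sum runs over ordered tuples of distinct members of group $g$, and $(m)_j=m(m-1)\cdots(m-j+1)$. This bracket is unbiased for the product of the $d$ differences in cell means. The SIVE estimator is
$$
\hat\beta=\frac{\sum_gc_g\langle T,Y\rangle_g}{\hat\mu},\qquad \hat\mu=\sum_gc_g\langle T,T\rangle_g .
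$$
Its numerator and denominator are the forms $T'AY$ and $T'AT$ of BN.

### 2.2 Estimation challenges

Let $U_g(\beta)=\langle T,Y-\beta T\rangle_g$. The score and its conditional variance are
$$
S(\beta)=\sum_gc_gU_g(\beta)=\hat\mu(\hat\beta-\beta),\qquad V(\beta)=\mathbb V[S(\beta)\mid Q,X].
$$
The conditional mean of $U_g(\beta)$ is $\pi_g^2(\tau_g-\beta)$. Hence $U_g^2$ overstates the variance of $U_g$ by
$$
\eta_g(\beta)=\pi_g^4(\tau_g-\beta)^2 .
$$
In a large group, $W_g(\beta)=\langle T,T,Y-\beta T,Y-\beta T\rangle_g$ is unbiased for $\eta_g(\beta)$. Then $U_g^2-W_g$ is the classical unbiased variance estimator of a $U$-statistic (see Wang and Lindsay, 2014). This leads to the preliminary estimator
$$
\hat V_1(\beta)=\sum_{g\in\mathcal L}c_g^2\{U_g(\beta)^2-W_g(\beta)\}+\sum_{g\in\mathcal S}c_g^2U_g(\beta)^2 .
$$
Its bias is
$$
B(\beta)=\sum_g b(m_g)\eta_g(\beta),\qquad b(j,k)=c(j,k)^2\,1[\min(j,k)\in\{2,3\}]\le 9 .
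$$

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for every design with $G_2\ge1$ and every $|\beta|\le C_0+1$.*

1. *$r/C\le V(\beta)\le Cr$.*
2. *$\mathbb E[\hat V_1(\beta)\mid Q,X]=V(\beta)+B(\beta)$ and $\mathbb V[\hat V_1(\beta)\mid Q,X]\le Cr$.*
3. *The conditional distribution of $S(\beta^{\rm SIVE})/V(\beta^{\rm SIVE})^{1/2}$ converges to $N(0,1)$ as $r\to\infty$, uniformly over designs and error distributions.*

See Appendix B.1 for the proof. Central limit theorems like part 3 appear in BN and Yap (2025), and we include a short proof for completeness.

The bias $B$ can be of the same order as $V$. Suppose that there are $n/6$ equally likely groups and that the instrument is a fair coin. Let $\pi_g=1/2$, and let $\tau_g=\pm1$ in equal numbers. Cell sizes are then approximately Poisson with mean three. About 64% of the groups are retained, and about 81% of those are small. Both $B(\beta^{\rm SIVE})$ and $V(\beta^{\rm SIVE})$ are of order $n$, and neither of the two conditions for nominal size in BN holds. Discarding the small groups would change the estimand and remove four fifths of the retained groups.

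## 3 Extrapolated variance estimation

### 3.1 Assumptions

We impose no lower bound on the cell sizes or the cell probabilities. Instead we use the way in which cell sizes arise.

**Assumption 3.** The pairs $(Q_i,X_i)$ are independent and identically distributed.

This holds in any random sample. It is not required by BN, and it excludes experiments in which the researcher fixes the cell sizes. It leaves the relation between the cell probabilities and $(\pi_g,\tau_g)$ unrestricted.

### 3.2 Extrapolation weights

Under Assumption 3, $m_g$ is approximately a pair of independent Poisson variables. We look for a function that vanishes outside the large groups and has nearly the same Poisson expectation as $b$. Let
$$
\varphi(z)=1-\frac{\sin^2\sqrt z}{z}=\frac z3-\frac{2z^2}{45}+\cdots .
$$
This function is entire. For $z>0$ it satisfies $0\le\varphi(z)\le1$ and $1-\varphi(z)\le1/z$. For integers $K\ge1$ and $j\ge2$, define the numbers $\alpha_j(m)$ by the power series identity
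$$
\sum_{m\ge0}\alpha_j(m)\frac{\lambda^m}{m!}=\frac{\lambda^j}{j!}\,\varphi(K\lambda)^{(4-j)_+}, \tag{3}
$$
where $x_+=\max(x,0)$. For instance, $\alpha_2(4)=4K^2/3$ and $\alpha_3(4)=4K/3$, while $\alpha_j(m)=1[m=j]$ for $j\ge4$. The weights are
$$
a_K(m_1,m_0)=\sum_{j,k\ge2}b(j,k)\,\alpha_j(m_1)\,\alpha_k(m_0).
$$
At most eight terms of this sum are nonzero.

**Lemma 2.** *The weight $a_K(m_1,m_0)$ is zero unless $\min(m_1,m_0)\ge4$, and $|a_K|\le Ce^{10K}$. If $M=(M_1,M_0)$ has independent Poisson components with arbitrary means, then*
$$
0\le \mathbb E\,a_K(M)\le \mathbb E\,b(M)\le \mathbb E\,a_K(M)+\frac{18}{K}\,\mathbb P[M_1\ge1,\,M_0\ge1].
$$

See Appendix B.2 for the proof. The approximation error has a known sign. This keeps the procedure valid even when the extrapolation is incomplete.

### 3.3 Inference on the estimand

Set $K=1+\lfloor\log(1+G_2)/40\rfloor$. We estimate $B$ from the large groups and truncate the result to its natural range:
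$$
\tilde B(\beta)=\sum_{g\in\mathcal L}a_K(m_g)W_g(\beta),\qquad 
\hat V_2(\beta)=\min\Big\{\tilde B(\beta)_+,\ \sum_{g\in\mathcal S}c_g^2U_g(\beta)^2\Big\}.
$$
The proposed variance estimator is
$$
\hat V(\beta)=\hat V_1(\beta)-\hat V_2(\beta).
$$
To test $H_0:\beta^{\rm SIVE}=\beta_0$, we compare one of
$$
t_{\rm score}(\beta_0)=\frac{S(\beta_0)}{\hat V(\beta_0)^{1/2}},\qquad 
t_{\rm Wald}(\beta_0)=\frac{\hat\beta-\beta_0}{\hat V(\hat\beta)^{1/2}/|\hat\mu|}
$$
with standard normal critical values. A statistic is set to zero when it is undefined. Confidence sets follow by inverting the tests.

### 3.4 Large sample theory

Write $Z_n\Rightarrow N(0,1)$ if $\sup_x|\mathbb P[Z_n\le x\mid Q,X]-\Phi(x)|\to_p0$. This implies unconditional convergence in distribution. Abbreviate $V=V(\beta^{\rm SIVE})$.

**Theorem 1.** *Suppose that Assumptions 1 to 3 hold and $r\to_p\infty$. There is a function $R\ge0$ of the design, with*
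$$
R=O_p\Big(1+\min\Big\{\frac{G_1}{\log(1+G_2)},\ \sum_{g\in\mathcal S}\pi_g^4\Big\}\Big), \tag{4}
$$
*such that the following hold with $\Lambda=V/(V+R)\le1$.*

1. *$\hat V(\beta^{\rm SIVE})=V+R+O_p(r^{3/4})$, and $\Lambda^{-1/2}\,t_{\rm score}(\beta^{\rm SIVE})\Rightarrow N(0,1)$.*
2. *If $\mu/\sqrt{G_2}\to_p\infty$, then $\hat V(\hat\beta)=V+R+O_p(r^{3/4}+r^{3/2}/\mu)$, and $\Lambda^{-1/2}\,t_{\rm Wald}(\beta^{\rm SIVE})\Rightarrow N(0,1)$.*
3. *$\Lambda\to_p1$, so that the tests have asymptotically nominal size, whenever*
$$
\frac{G_1}{(G_2+\mu)\log(1+G_2)}\to_p0. \tag{5}
$$
*In particular, (5) holds if $G_2\log n/n\to_p\infty$. We also have $\Lambda\to_p1$ if $\mu/G_2\to_p0$.*
4. *If $|\mathcal S|/r\to_p0$, the normal limits in parts 1 and 2 hold with $\Lambda$ replaced by one, even without Assumption 3.*

See Appendix C for the proof. The identification condition in part 2 is that of BN. Part 4 contains both cases in which they obtain nominal size, namely $\mu/G_2\to\infty$ and $\mathcal S=\emptyset$.

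Condition (5) is the main improvement. If the number of retained groups is proportional to $n$, size is nominal whatever the distribution of the covariates and the heterogeneity of the effects. This covers the example of Section 2.2. Condition (5) even allows the retained share $G_2/G_1$ to vanish. Both counts are observed: in the returns-to-schooling application of BN, $G_1=264$ and $G_2=111$.

**Remark 1.** If the cell sizes are fixed by the researcher and small groups are common, the extrapolation is not justified and $\hat V_2$ should be set to zero. By Lemma 1 and Step 5 in Appendix C, the normal limits then hold for any design with $\Lambda=V/(V+B(\beta^{\rm SIVE}))$, so that inference is conservative.

We next show that the logarithm in (4) and (5) is unavoidable. Let $N\to\infty$, let $1\le D\le\log N$, where $D$ may depend on $N$, and let $n\ge N(\log N)^4$. Consider the event
$$
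\mathcal E=\{N\le G_2\le2N,\quad G_1\le2DN,\quad N^{3/4}\le\mu\le N\}.
$$
If Assumptions 1 to 3 hold and $\mathbb P[\mathcal E]\to1$, part 2 of Theorem 1 gives $\hat V(\hat\beta)/V-1=O_p(D/\log N)$. No estimator improves on this rate.

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. For every sequence of estimators $\tilde V$, there are two sequences of i.i.d. sampling distributions $\mathbb P^+$ and $\mathbb P^-$ that satisfy Assumptions 1 to 3 with $C_0=17$, for which $\mathbb P^\pm[\mathcal E]\to1$ and*
$$
\liminf_{N\to\infty}\left\{\mathbb P^+\Big[\frac{\tilde V}{V}>1+\frac{\delta D}{\log N}\Big]+\mathbb P^-\Big[\frac{\tilde V}{V}<1-\frac{\delta D}{\log N}\Big]\right\}\ge1 .
$$

See Appendix D for the proof. Take $D=(\epsilon/2)\log N$ for any $\epsilon\in(0,1)$, so that $G_1\le\epsilon G_2\log G_2$ on $\mathcal E$. Theorem 2 then rules out consistent variance estimation under this restriction. It also shows that some conservativeness is necessary there. If an estimator never overstates $V$ in the limit, the first probability vanishes and the second tends to one. By part 3 of Lemma 1, its confidence intervals then undercover under $\mathbb P^-$.

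**Remark 2.** Theorem 2 concerns standard errors for SIVE. It makes no claim about tests built from other statistics.

## 4 Conclusion

Under random sampling, the two individuals per cell that SIVE needs for estimation are also enough for asymptotically exact inference, provided that $G_1=o(G_2\log G_2)$. Beyond this threshold the proposed tests remain valid, but no standard error is consistent in general. These results are asymptotic. The worst-case rate is logarithmic, the constant in the choice of $K$ has not been optimized, and we have not studied finite-sample performance.

## Appendix A. Notation and auxiliary results

For $|\beta|\le C_0+1$ and $i$ in group $g$, put
$$
v_i=\varepsilon_i-\beta u_i,\qquad \zeta_g=(\tau_g-\beta)\pi_g,\qquad z_i=\pi_gv_i+\zeta_gu_i,\qquad w_i=1/m_{Q_i,g}.
$$
Then $|\pi_g|\le1$, $|\zeta_g|\le C|\pi_g|$, and $\eta_g=\pi_g^2\zeta_g^2\le C\pi_g^4$. In a retained group, $1\le c_g\le\min(m_{1,g},m_{0,g})$ and $\sum_{i\in g}w_i^2=1/c_g$.

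Let $p_g=\mathbb P[X_i=x_g]$ and $\lambda_{q,g}=n\mathbb P[Q_i=q,X_i=x_g]$. Let $M_g$ be a pair of independent Poisson variables with means $(\lambda_{1,g},\lambda_{0,g})$, and write $\mathrm{poi}(j;\lambda)=e^{-\lambda}\lambda^j/j!$. We use the following result of Barbour and Hall (1984): the total variation distance between the Binomial$(n,p)$ and Poisson$(np)$ distributions is at most $p$.

**Lemma 3.** *The bracket (2) is symmetric and multilinear, and has the following properties.*

1. *If $y^d_i=\psi+\gamma Q_i$ in group $g$, then $\langle y^1,\dots,y^d\rangle_g=\gamma\langle y^1,\dots,y^{d-1}\rangle_g$, where the empty bracket equals one.*
2. *Under Assumption 2, if $1\le d\le4$ and each $y^l$ is $u$ or $v$, the bracket has conditional mean zero and conditional fourth moment at most $Cc_g^{-2d}$.*

*Proof.* Symmetry and multilinearity are immediate. We drop the subscript $g$.

For part 1, fix $i_1,\dots,i_{d-1}$, of which $j$ have $Q_i=1$, and let $\omega$ be their coefficient in the bracket of order $d-1$. There are $m_1-j$ choices of $i_d$ with $Q_{i_d}=1$, each with coefficient $\omega/(m_1-j)$. Likewise, the coefficients of the choices with $Q_{i_d}=0$ add up to $-\omega$. The sum over $i_d$ is therefore $\omega(\psi+\gamma)-\omega\psi=\omega\gamma$.

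For part 2, the mean is zero because the indices are distinct. Each coefficient is at most $Cw_{i_1}\cdots w_{i_d}$ in absolute value. Expand the fourth power. No index occurs more than four times in a term, so each expectation is bounded by $C$. It vanishes unless every index present occurs at least twice. For a pattern of coinciding indices with multiplicities $k_1,\dots,k_s\ge2$ adding up to $4d$, the weights sum to at most
$$
\prod_{l\le s}\sum_iw_i^{k_l}\le\Big(\sum_iw_i^2\Big)^{2d}=c^{-2d}.
$$
The number of patterns is bounded. ∎

**Lemma 4.** *Under Assumption 3, let $f_1,\dots,f_G$ be nonrandom functions with $|f_g|\le F$, and let $Z=\sum_gf_g(m_g)$.*

1. *$\mathbb V[Z]\le4\sum_g\mathbb V[f_g(m_g)]$.*
2. *$|\mathbb EZ-\sum_g\mathbb Ef_g(M_g)|\le2F$.*
3. *If $0\le f_g\le1$, both $\mathbb EZ$ and $\sum_g\mathbb Ef_g(M_g)$ are $O_p(1+Z)$.*

*Proof.* Let $\sigma_g^2=\mathbb V[f_g(m_g)]$. Given $X$, the $m_g$ are independent, and $\bar f_g=\mathbb E[f_g(m_g)\mid X]$ depends only on the indicators $1[X_i=x_g]$. For $g\ne h$, the covariance of $f_g(m_g)$ and $f_h(m_h)$ thus equals that of $\bar f_g$ and $\bar f_h$.

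Suppose that $0<p_g,p_h\le1/2$, and let $\chi_{ig}$ be the indicator $1[X_i=x_g]$ standardized to mean zero and variance one. The products $\chi_{I,g}=\prod_{i\in I}\chi_{ig}$, for $I\subseteq\{1,\dots,n\}$, form an orthonormal basis in which $\bar f_g$ can be expanded. Moreover,
$$
\mathbb E[\chi_{I,g}\chi_{I',h}]=1[I=I']\rho^{|I|},\qquad \rho=-\sqrt{\frac{p_gp_h}{(1-p_g)(1-p_h)}} .
$$
By the Cauchy–Schwarz inequality, the covariance is at most $|\rho|\sigma_g\sigma_h\le2\sqrt{p_gp_h}\,\sigma_g\sigma_h$. The sum over groups with $p_g\le1/2$ therefore has variance at most $\sum\sigma_g^2+2(\sum\sqrt{p_g}\sigma_g)^2\le3\sum\sigma_g^2$, with sums over those groups. At most one group remains, and $(\sqrt3x+y)^2\le4(x^2+y^2)$ gives part 1.

For part 2, $m_g$ and $M_g$ split their totals between the two cells in the same binomial way. Their total variation distance is thus at most $p_g$, and $\sum_gp_g=1$.

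For part 3, part 1 gives $\mathbb V[Z]\le4\mathbb EZ$. For $t\ge2$, the event $\mathbb EZ>t(1+Z)$ requires both $\mathbb EZ>t$ and $Z<\mathbb EZ/2$. By Chebyshev's inequality, its probability is at most $16/t$. Part 2 extends the conclusion to the Poisson sum. ∎

## Appendix B. Proofs: the score and the weights

### B.1 Proof of Lemma 1

All moments are conditional on the design, and we drop the subscript $g$ where possible. By (1) and part 1 of Lemma 3,
$$
U=\pi\zeta+\langle z\rangle+\langle u,v\rangle, \tag{6}
$$
and, in a large group,
$$
W=\pi^2\zeta^2+2\pi\zeta\big(\langle z\rangle+\langle u,v\rangle\big)+\langle z,z\rangle+2\langle z,u,v\rangle+\langle u,u,v,v\rangle. \tag{7}
$$

*Part 1.* Part 2 of Lemma 3 gives
$$
\mathbb E\big[c^4(U-\pi\zeta)^4\big]\le C(1+c\pi^2)^2. \tag{8}
$$
Hence $V_g(\beta):=c_g^2\mathbb V[U_g]\le C(1+c_g\pi_g^2)$.

For the lower bound, note that $\langle z\rangle$ and $\langle u,v\rangle$ are uncorrelated. Since $z_i$ is a linear form in $(u_i,\varepsilon_i)$ with coefficient $\pi$ on $\varepsilon_i$, we have $\mathbb V[\langle z\rangle]\ge\pi^2/(C_0c)$.

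Next, $\langle u,v\rangle=\sum_{i<l}\omega_{il}(u_iv_l+u_lv_i)$ is a sum of uncorrelated terms, with
$$
2\sum_{i<l}\omega_{il}^2=\frac1{m_1(m_1-1)}+\frac1{m_0(m_0-1)}+\frac2{m_1m_0}\ge\frac1{c^2}.
$$
Given $(u_l,\varepsilon_l)$, the variable $u_iv_l+u_lv_i$ is a linear form in $(u_i,\varepsilon_i)$ with coefficient $u_l$ on $\varepsilon_i$. Its second moment is therefore at least $\mathbb E[u_l^2]/C_0\ge C_0^{-2}$. It follows that $V_g\ge(1+c_g\pi_g^2)/C$. Summing over the retained groups proves part 1.

*Part 2.* Equations (6) and (7) and Lemma 3 show that
$$
\mathbb E[W_g]=\eta_g,\quad \mathbb V[W_g]\le C\quad(g\in\mathcal L),\qquad \mathbb E[c_g^4U_g^4]\le C\quad(g\in\mathcal S), \tag{9}
$$
where the last bound uses $c_g\le3$. This gives the mean of $\hat V_1$, and bounds the contribution of the small groups to its variance by $C|\mathcal S|$.

In a large group, subtracting (7) from the square of (6) gives
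$$
U^2-W=\big\{\langle z\rangle^2-\langle z,z\rangle\big\}+2\big\{\langle z\rangle\langle u,v\rangle-\langle z,u,v\rangle\big\}+\big\{\langle u,v\rangle^2-\langle u,u,v,v\rangle\big\}.
$$
The first term in braces equals
$$
\sum_{q=0,1}\frac1{m_q^2}\Big(\sum_{i}z_i^2-\frac1{m_q-1}\sum_{i\ne l}z_iz_l\Big),
$$
with the inner sums over cell $q$. Its variance is at most $C\pi^4\sum_qm_q^{-3}\le C\pi^4c^{-3}$. By Lemma 3 and the Cauchy–Schwarz inequality, the other two terms have second moments at most $C\pi^2c^{-3}$ and $Cc^{-4}$. Thus $\mathbb V[c^2(U^2-W)]\le C(1+c\pi^2)$. Independence across groups completes part 2.

*Part 3.* At $\beta=\beta^{\rm SIVE}$ we have $\sum_gc_g\pi_g\zeta_g=0$, so $S=\sum_gc_g(\langle z\rangle_g+\langle u,v\rangle_g)$. Let $\mathcal H=\{g:c_g\pi_g^2>\sqrt r\}$, so that $|\mathcal H|\le\sqrt r$. The sum $\sum_{g\in\mathcal H}c_g\langle u,v\rangle_g$ has variance at most $C\sqrt r=o(V)$ and can be dropped.

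What remains is a sum of independent, mean-zero terms with total variance $V(1+o(1))$. There is one term $c_g(U_g-\pi_g\zeta_g)$ for each retained $g\notin\mathcal H$, and one term $\pm c_gw_iz_i$ for each individual in a group $g\in\mathcal H$. By (8), the fourth moments of the former add up to at most $C(1+\sqrt r)r$. Since $c_gw_i\le1$, those of the latter add up to at most $C\sum_g\sum_{i\in g}c_g^2w_i^2\pi_g^2=C\mu$.

The Lyapunov ratio is thus at most $Cr^{-1/2}$. The central limit theorem applies along every sequence of designs and distributions with $r\to\infty$, which is the stated uniformity. ∎

### B.2 Proof of Lemma 2

The right side of (3) is $O(\lambda^4)$ at zero. Hence $\alpha_j(m)=0$ for $m\le3$, which gives the support of $a_K$.

To bound the weights, let $\xi_1,\dots,\xi_4$ be independent and uniform on $[-1,1]$. Then
$$
\frac{\sin^2\sqrt z}{z}=\mathbb E\cos\big(\sqrt z(\xi_1+\xi_2)\big),\qquad \frac{\sin^4\sqrt z}{z^2}=\mathbb E\cos\big(\sqrt z(\xi_1+\dots+\xi_4)\big).
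$$
The coefficients of $z^k$ in $\varphi$ and $\varphi^2$ are therefore at most $3\cdot16^k/(2k)!$ in absolute value. For $j\in\{2,3\}$, the inequalities $(j+k)!/j!\le(k+1)^3k!$ and $(2k)!\ge4^k(k!)^2/(2k+1)$ yield
$$
|\alpha_j(j+k)|\le3(k+1)^3(2k+1)\frac{(4K)^k}{k!}\le C\frac{(5K)^k}{k!}\le Ce^{5K}.
$$
It follows that $|a_K|\le Ce^{10K}$.

Let $\lambda_1,\lambda_0$ be the Poisson means. If one of them is zero, all terms in the lemma vanish. Otherwise, (3) and independence give
$$
\mathbb E\,a_K(M)=\sum_{j,k\ge2}b(j,k)\,\mathrm{poi}(j;\lambda_1)\,\mathrm{poi}(k;\lambda_0)\,\varphi(K\lambda_1)^{(4-j)_+}\varphi(K\lambda_0)^{(4-k)_+}.
$$
The product of the last two factors lies in $[0,1]$, which proves the first two inequalities. It falls short of one by at most
$$
\frac{(4-j)_+}{K\lambda_1}+\frac{(4-k)_+}{K\lambda_0}.
$$
For $j\ge2$ we have $(4-j)_+\mathrm{poi}(j;\lambda)/\lambda\le\mathrm{poi}(j-1;\lambda)$. Since $b\le9$, each of the two fractions contributes at most $(9/K)\mathbb P[M_1\ge1,M_0\ge1]$ to $\mathbb E\,b(M)-\mathbb E\,a_K(M)$. ∎

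## Appendix C. Proof of Theorem 1

We work on the event $G_2\ge1$, whose probability tends to one. Let $\mathcal I=[-C_0-1,C_0+1]$. For integers $k\ge1$, define the nonrandom functions
$$
B^\circ(\beta)=\sum_g\eta_g(\beta)\,\mathbb E\,b(M_g),\qquad B_k^\circ(\beta)=\sum_g\eta_g(\beta)\,\mathbb E\,a_k(M_g).
$$
By Lemma 2, $0\le B_k^\circ\le B^\circ$. Set $R(\beta)=B^\circ(\beta)-B_K^\circ(\beta)\ge0$ and $R=R(\beta^{\rm SIVE})$.

**Step 1: errors given the design.** Fix $\beta\in\{-1,0,1\}$. Lemma 1 and (9) give
$$
\hat V_1=V(\beta)+B+O_p(r^{1/2}),\qquad \sum_{g\in\mathcal S}c_g^2U_g^2=\sum_{g\in\mathcal S}V_g+B+O_p(r^{1/2}). \tag{10}
$$
The integer $K$ is a function of the design, and $e^{10K}\le C(1+G_2)^{1/4}$. By (9) and Lemma 2, the conditional variance of $\tilde B$ is at most $Ce^{20K}G_2\le Cr^{3/2}$. Hence
$$
\tilde B=\sum_ga_K(m_g)\eta_g+O_p(r^{3/4}). \tag{11}
$$

**Step 2: randomness of the design.** Let $\bar G=1+\mathbb EG_2$. The function $a_k$ vanishes on groups that are not retained. Parts 1 and 2 of Lemma 4 therefore give, for each fixed $k$,
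$$
\mathbb E\Big[\Big(\sum_ga_k(m_g)\eta_g-B_k^\circ\Big)^2\Big]\le Ce^{20k}\bar G .
$$
For $t\ge1$, let $k_t=1+\log(t\bar G)/40$. Markov's inequality gives $\mathbb P[K>k_t]\le1/t$. Summing the last display over $k\le k_t$ gives at most $Ct^{1/2}\bar G^{3/2}$. The error at the random index $k=K$ is thus $O_p(\bar G^{3/4})$.

By part 3 of Lemma 4, $\bar G=O_p(r)$. The same argument applies to $b$, without the sum over $k$. We obtain
$$
\sum_ga_K(m_g)\eta_g=B_K^\circ+O_p(r^{3/4}),\qquad B=B^\circ+O_p(r^{1/2}). \tag{12}
$$

**Step 3: uniformity and truncation.** Each remainder in (10) to (12) is a polynomial in $\beta$ of degree at most two. Its bound at $-1,0,1$ therefore holds uniformly on $\mathcal I$. The map $(x,y)\mapsto\min(x_+,y)$ is Lipschitz, and $0\le B_K^\circ\le B^\circ+\sum_{g\in\mathcal S}V_g$. Consequently, $\hat V_2=B_K^\circ+O_p(r^{3/4})$ uniformly on $\mathcal I$, and
$$
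\sup_{\beta\in\mathcal I}\big|\hat V(\beta)-V(\beta)-R(\beta)\big|=O_p(r^{3/4}). \tag{13}
$$

**Step 4: the size of $R$.** By Lemma 2 and part 3 of Lemma 4, uniformly on $\mathcal I$,
$$
R(\beta)\le\frac CK\sum_g\mathbb P[\min M_g\ge1]=O_p\Big(\frac{1+G_1}{K}\Big)
$$
and
$$
R(\beta)\le B^\circ(\beta)\le C\sum_g\pi_g^4\,\mathbb P\big[\min M_g\in\{2,3\}\big]=O_p\Big(1+\sum_{g\in\mathcal S}\pi_g^4\Big).
$$
Since $K\ge\max\{1,\log(1+G_2)/40\}$, this proves (4). It also shows that $\sup_{\mathcal I}R(\beta)=O_p(r)$.

**Step 5: limit distributions.** We have $|\beta^{\rm SIVE}|\le C_0$ and $V\ge r/C$. So (13) gives the expansion in part 1 and $\hat V(\beta^{\rm SIVE})/(V+R)\to_p1$. With probability tending to one,
$$
\Lambda^{-1/2}t_{\rm score}(\beta^{\rm SIVE})=\frac{S(\beta^{\rm SIVE})}{V^{1/2}}\left(\frac{V+R}{\hat V(\beta^{\rm SIVE})}\right)^{1/2}.
$$
An event with vanishing probability has conditional probability $o_p(1)$. Part 3 of Lemma 1 and Slutsky's lemma thus prove part 1.

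For part 2, Lemma 3 gives $\langle T,T\rangle=\pi^2+2\pi\langle u\rangle+\langle u,u\rangle$, and hence $\hat\mu=\mu+O_p(r^{1/2})$. The condition $\mu/\sqrt{G_2}\to_p\infty$ implies $\mu/\sqrt r\to_p\infty$. Therefore $\hat\mu/\mu\to_p1$ and
$$
\hat\beta-\beta^{\rm SIVE}=S(\beta^{\rm SIVE})/\hat\mu=O_p(r^{1/2}/\mu)=o_p(1).
$$
The quadratic polynomial $V(\beta)+R(\beta)$ is $O_p(r)$ on $\mathcal I$, and so is its derivative. Together with (13), this gives the expansion of $\hat V(\hat\beta)$, whose remainder is $o_p(r)$. When $\hat\mu>0$, we have $t_{\rm Wald}(\beta^{\rm SIVE})=S(\beta^{\rm SIVE})/\hat V(\hat\beta)^{1/2}$, and the limit follows as before.

**Step 6: parts 3 and 4.** Conditions (4) and (5) give $R=o_p(r)$, so that $\Lambda\to_p1$. If $G_2\log n/n\to_p\infty$, then $\log(1+G_2)\ge(\log n)/2$ with probability tending to one, and (5) follows from $G_1\le n$. If $\mu/G_2\to_p0$, use $\sum_{g\in\mathcal S}\pi_g^4\le\mu$ in (4).

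For part 4, the bounds (9) and (10) do not use Assumption 3. Uniformly on $\mathcal I$, we have $0\le\hat V_2\le\sum_{g\in\mathcal S}c_g^2U_g^2=O_p(|\mathcal S|)$ and $B\le C|\mathcal S|$. Hence $\sup_{\mathcal I}|\hat V(\beta)-V(\beta)|=o_p(r)$, and Step 5 applies with $R(\beta)$ replaced by zero. ∎

## Appendix D. Proof of Theorem 2

We construct two priors over sampling distributions. They produce nearly the same distribution of the sample, but different values of $V$. All constants are absolute, and $N$ is large.

**Step 1: moment matching.** Let $J=\lceil2\log N\rceil$. Let $t_0<\dots<t_J$ be the extreme points of the Chebyshev polynomial $\mathsf T_J$, mapped affinely from $[-1,1]$ to $[1/(20J),J/20]$. Let $\ell_i$ be the value at zero of the $i$th Lagrange basis polynomial for these points. Then $\sum_i\ell_if(t_i)=f(0)$ for every polynomial $f$ of degree at most $J$.

The $\ell_i$ alternate in sign, because zero lies to the left of all the points. The values $\pm1$ of the mapped Chebyshev polynomial alternate as well. Hence
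$$
1\le\sum_i|\ell_i|=\mathsf T_J\Big(\frac{J^2+1}{J^2-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^J\le9 .
$$
Put $\Delta_j=\sum_i\ell_it_i^{-2}\mathrm{poi}(j;t_i)$. For $j\ge2$, expand
$$
t^{-2}\mathrm{poi}(j;t)=\sum_{k\ge0}\frac{(-1)^kt^{j-2+k}}{j!\,k!}.
$$
In $\Delta_j$, the terms of degree $s=j-2+k\le J$ are replaced by their values at zero. Bounding the others with $j!\ge(j-2)!$ and $s!\ge(s/e)^s$, we get
$$
\sum_{j\ge2}\Big|\Delta_j-\tfrac12\,1[j=2]\Big|\le9\sum_{s>J}\frac{(J/10)^s}{s!}\le9\sum_{s>J}\Big(\frac e{10}\Big)^s\le9e^{-J}. \tag{14}
$$

Let $\nu^+$ put masses $1/8,6/8,1/8$ on the points $0,2/16,4/16$. Let $\nu^-$ put masses $1/2,1/2$ on $1/16,3/16$. Their first three moments agree, with second moment $5/256$. The fourth moment of $\nu^+$ exceeds that of $\nu^-$ by $\kappa=3/16^4$.

**Step 2: the priors.** Let $Z=\sum_i|\ell_i|t_i^{-2}$, so that $400/J^2\le Z\le3600J^2$. Put $H=\lceil DNZ/(400J)\rceil$ and $h=H/Z$. Then
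$$
h=(1+o(1))\frac{DN}{400J},\qquad H\le CNJ^2,\qquad J^2\sqrt N=o(h).
$$
There are $H$ *rare* groups. Under the prior $\Pi^\pm$, their parameters are drawn independently across groups as follows.

- Set $\lambda_{0,g}=1$, and set $\lambda_{1,g}=t_i$ with probability $|\ell_i|t_i^{-2}/Z$.
- Given $i$, draw $\pi_g$ from $\nu^\pm$ if $\ell_i>0$, and from $\nu^\mp$ if $\ell_i<0$.
- Independently, draw a treatment effect $\theta_g=\pm1$ with equal probabilities.

The rare groups have total probability $p\le H(1+J/20)/n=O(1/\log N)$. The remaining probability is divided equally among the $2N$ cells of $N$ *common* groups, in which $\pi_g=\theta_g=0$.

Given the parameters, individuals are i.i.d. In group $g$,
$$
T_i(q)=1[\xi_i\le1/2+q\pi_g],\qquad Y_i(t)=\theta_gt+\xi_i',
$$
where $\xi_i$ is uniform on $[0,1]$ and $\xi_i'$ is a fair sign, independent of each other and of $(Q_i,X_i)$. Then $\tau_g\pi_g=\theta_g\pi_g$ and $u_i^4+\varepsilon_i^4\le17$. The error covariance matrix has determinant at least $3/16$ and trace at most $3/2$, so its eigenvalues are at least $1/8$. Assumptions 1 to 3 hold with $C_0=17$.

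We also write $\Pi^\pm$ for the joint distribution of the parameters and the sample. Couple the Binomial$(n,p)$ number of individuals in rare groups with a Poisson$(np)$ variable. At a cost of $o(1)$ in total variation, we may then take the rare cell sizes to be independent Poisson variables given the parameters. The rare groups, with their parameters and data, are then i.i.d. The rest of the sample is filled from the common groups, and put in random order, by a mechanism that does not involve the parameters.

**Step 3: the samples are indistinguishable.** Reveal the $\theta_g$, which can only increase the total variation distance. In a rare group, the two priors then differ only in the distribution of $m_{1,g}$ and of the treatments in the cell with $Q_i=1$.

Given $m_{1,g}=j$, the probability $P_\pi(y)$ of a treatment pattern $y\in\{0,1\}^j$ is a polynomial of degree $j$ in $\pi_g$. The probability of $(j,y)$ differs between the priors by
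$$
\frac{\Delta_j}{Z}\int P_\pi(y)\,d(\nu^+-\nu^-)(\pi),
$$
which vanishes for $j\le3$. By (14), the total variation distance for one group is at most $9e^{-J}/Z$. For all rare groups together it is at most $9he^{-J}\to0$.

**Step 4: the variances are separated.** Let $A^\pm$ be the mean of $\sum_{\rm rare}V_g(0)$ under $\Pi^\pm$, where $V_g=0$ for groups that are not retained. Given the parameters,
$$
V_g(0)=\mathbb E[c_g^2U_g(0)^2\mid Q,X]-c_g^2\pi_g^4 .
$$
The statistic $c_g^2U_g(0)^2$ is at most $64m_{0,g}^2$, and $m_{0,g}$ is Poisson$(1)$ and independent of the other cell. By Step 3, its mean differs between the priors by $O(e^{-J}/Z)$.

Let $\gamma_j=\mathbb E[c(j,m_{0,g})^2]\le2$, and note that $\gamma_2$ is a positive absolute constant. The mean of $c_g^2\pi_g^4$ under $\Pi^+$ minus that under $\Pi^-$ is $(\kappa/Z)\sum_{j\ge2}\Delta_j\gamma_j$. By (14),
$$
A^--A^+=h\{\kappa\gamma_2/2+O(e^{-J})\}\ge\kappa\gamma_2h/3 . \tag{15}
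$$

**Step 5: concentration.** Each of the following sums over the rare groups has i.i.d. terms bounded by $C(1+m_{0,g})$. Each therefore equals its mean plus $O_p(\sqrt H)=O_p(J\sqrt N)$.

| Sum over the rare groups | Mean under $\Pi^\pm$ |
|---|---|
| $\sum V_g(0)$ | $A^\pm$ |
| $\sum1[\min m_g\ge2]$ | at most $H\,\mathbb E[\lambda_{1,g}^2]/2\le9h/2$ |
| $\sum1[\min m_g\ge1]$ | at most $H\,\mathbb E[\lambda_{1,g}]\le180Jh\le DN/2$ |
| $\sum c_g\pi_g^2=\mu$ | between $h/C$ and $h$ |
| $\sum c_g\pi_g^2\theta_g$ | $0$ |

In the fourth row, the upper bound uses $c_g\le m_{0,g}1[m_{1,g}\ge2]$. The lower bound uses $c_g\ge1[m_{1,g}=2,\,m_{0,g}\ge2]$ and $\Pi^\pm[m_{1,g}=2]\ge|\Delta_2|/Z\ge1/(3Z)$.

Every common cell has a binomial size with mean at least $(\log N)^4/3$. By a union bound, all common groups are retained with probability tending to one. It follows that $\Pi^\pm[\mathcal E]\to1$ and $\beta^{\rm SIVE}=O_p(J\sqrt N/h)=O_p(J^2/\sqrt N)$.

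By Lemma 1, on $\mathcal E$ the quadratic polynomial $V(\beta)$ and its derivative are bounded by $CN$ on $[-1,1]$. Let $V_c=\sum_{\rm common}V_g(0)$, which is a known function of the design. Then, under $\Pi^\pm$,
$$
V=V(0)+O_p(J^2\sqrt N)=V_c+A^\pm+o_p(h). \tag{16}
$$

**Step 6: reduction to a test.** The event $\mathcal A=\{\tilde V-V_c>(A^++A^-)/2\}$ depends only on the sample. Step 3 therefore gives
$$
\Pi^+[\mathcal A]+\Pi^-[\mathcal A^c]\ge1-o(1).
$$
By (15) and (16), up to events of vanishing probability, $\mathcal A$ implies $\tilde V-V>\kappa\gamma_2h/7$ under $\Pi^+$. In the same sense, $\mathcal A^c$ implies $\tilde V-V<-\kappa\gamma_2h/7$ under $\Pi^-$. On $\mathcal E$ we have $V\le CN$, while $h\ge DN/(1200\log N)$. The inequality of the theorem thus holds for some absolute $\delta>0$, with $\Pi^\pm$ in place of $\mathbb P^\pm$.

It remains to pass from priors to fixed distributions. Let $\mathcal F^\pm$ be the two error events in the theorem, and choose $\epsilon_N\to0$ with $\epsilon_N>0$ and $\Pi^\pm[\mathcal E^c]\le\epsilon_N^2$. Let $\mathbb P^\pm$ maximize $\mathbb P[\mathcal F^\pm]-\mathbb P[\mathcal E^c]/\epsilon_N$ over the finite support of the prior $\Pi^\pm$. The maximum is at least the prior mean, which is at least $\Pi^\pm[\mathcal F^\pm]-\epsilon_N$. Hence $\mathbb P^\pm[\mathcal F^\pm]\ge\Pi^\pm[\mathcal F^\pm]-\epsilon_N$ and $\mathbb P^\pm[\mathcal E^c]\le\epsilon_N(1+\epsilon_N)\to0$. ∎
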